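\documentclass[11pt,oneside]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ha}{\widehat{a}}

\begin{document}

\title{Recovering the full likelihood from few sub-likelihoods: the cost of inference in stationary, strongly mixing state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the latent process of a state-space model can only be simulated, particle methods need order $n^2$ simulations to estimate the likelihood of $n$ observations. Composite likelihood methods need order $n$, but lose information. This work shows that the full likelihood is available at almost linear cost when the model is correct, and determines how the cost grows with misspecification. The model is assumed stationary, with transition and measurement densities bounded above and away from zero. The measurement density must have a rapidly convergent expansion in the observation, which is automatic for finite-valued data. The latent space is arbitrary. Cost is the number of simulated transitions and evaluations of the measurement density. First, it is shown that $n^{o(1)}$ sub-likelihoods of length $O(\log n)$ determine the full log-likelihood of every dataset up to a polynomially small error. Second, if the law of the data has Kullback--Leibler divergence $K\le n$ from the model at a given parameter value, the likelihood there can be estimated within a factor of two at expected cost $n^{1+o(1)}(1+K)$. The estimator is polynomially close in total variation to an unbiased one, and no smoothness in the parameter is required. Third, suppose that the parameter has fixed dimension, the log-densities have $s\ge2$ bounded derivatives in it, the prior density is bounded above and below, and the log-likelihood falls quadratically from an interior maximum. Then the full posterior can be sampled to total variation error $\varepsilon\ge n^{-O(1)}$ at a cost which, with probability tending to one, is at most $n^{o(1)}$ times
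\[
n+(1+K)\min\big[n,\{(1+K)/\varepsilon^2\}^{1/(s-1)}\big],
\]
where $K$ is now the divergence from the closest parameter value. Neither algorithm needs to know $K$. Lower bounds for models with finite-valued data show that both costs are optimal up to the factor $n^{o(1)}$.
\end{abstract}

Keywords: Composite likelihood; Composite scores; Computational complexity; Model misspecification; Particle filter; Pseudo-marginal methods.

\section{Introduction}\label{sec:intro}

The likelihood of a state-space model is an integral over the whole latent path, and in many scientific models the transition of that path is available only as a simulator. The density $p_\theta(y_{i:j})$ of a short stretch of observations is much easier to estimate than that of the whole series $y_{1:n}$. This motivates composite log-likelihoods such as
\[
\sum_{t=R}^{n}\log p_\theta(y_{t-R+1:t}),
\]
where $\theta$ is the unknown parameter and the densities in the sum are called sub-likelihoods \citep{lindsay1988,varin2011}. For a fixed window length $R$ some information is usually lost.

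Building on \citet{ruli2016}, \citet{li2024} use several composite scores as the summary statistic in approximate Bayesian computation (ABC), and show that this combines them with the optimal Godambe information. They estimate all the sub-scores from one Monte Carlo sample, whose size need not grow with $n$, so that each pseudo-dataset is processed at cost $O(n)$. Their benchmark is particle Markov chain Monte Carlo (MCMC), which targets the full posterior distribution \citep{andrieu2009,andrieu2010}. It needs a likelihood estimator with bounded relative variance, and the particle filter delivers one with order $n$ particles, hence order $n^2$ simulations \citep{berard2014,doucet2015}. In the experiments of \citet{li2024} the two posteriors are often close, but their theory concerns the posterior given the summaries. Recent neural methods for long series also work with a composite likelihood \citep{yan2026}. This leaves the question of whether the quadratic cost must be paid for the full likelihood and the full posterior.

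Several methods reduce this cost by using more than a simulator. The correlated pseudo-marginal method controls the simulator's random numbers and relies on its output varying continuously with them \citep{deligiannidis2018}. The likelihood ratio estimator of \citet{yildirim2018} uses backward sampling, which evaluates the transition density. With a simulator alone, \citet{ionides2017} and \citet{park2023} fit a metamodel to noisy log-likelihood estimates, and their inference carries the bias of those estimates. The result closest to ours is that of \citet{lee2019}. For independent and identically distributed latent variables, they reuse simulations across observations and obtain an unbiased likelihood estimator that needs order $n$ simulations in place of $n^2$. Direct reuse does not give the same saving for a dependent latent process. Windows of length proportional to $\log n$ are then needed, and importance weights over such windows can have a variance that grows as a power of $n$.

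This work makes three contributions, all for stationary models with densities bounded above and below and a measurement density that satisfies the expansion condition (C2) below. First, Section \ref{sec:space} shows that the window densities of all such models lie extremely close to a single linear space of subexponential dimension. So $n^{o(1)}$ sub-likelihoods determine all the others. Second, Section \ref{sec:lik} spends the simulations on those few windows and obtains an estimator of the full likelihood. Its Monte Carlo error is governed by a vector of composite scores, which is small when the model fits because composite scores are unbiased estimating functions. The cost is $n^{1+o(1)}(1+K)$, where $K$ is the Kullback--Leibler divergence of the law of the data from the model. Third, for smooth models whose log-likelihood has a well-separated quadratic maximum, Section \ref{sec:post} gives a sampler for the full posterior and finds its cost as a function of $n$, $K$, the accuracy and the smoothness. Both costs are matched by lower bounds up to a factor $n^{o(1)}$. In particular, with two derivatives in $\theta$, the cost of a posterior draw is almost linear for a correct model, and is quadratic in the worst case when $K$ is proportional to $n$. All proofs are given in the Supplement.

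\section{The full likelihood from few sub-likelihoods}

\subsection{Notations}

Consider the state-space model
\[
X_0\sim\nu(\cdot;\theta),\qquad X_t\sim g(\cdot\mid X_{t-1};\theta),\qquad Y_t\sim f(\cdot\mid X_t;\theta),\qquad t=1,\dots,n,
\]
where $\theta\in[-2,2]^d$ and $\nu$ is the stationary density of the transition $g$. The densities $\nu$ and $g$ are taken with respect to a probability measure $\lambda$ on an arbitrary measurable space, and $f$ with respect to a probability measure $\mu$ on the observation space $\cY$. Let $P_\theta$ be the law of $Y=Y_{1:n}$, and let $p_\theta(w)$ be the density of a window $w$ of consecutive observations. For a dataset $y$, write $L(\theta)=p_\theta(y)$ and $\ell(\theta)=\log L(\theta)$. The data are generated from a law $Q$ on $\cY^n$, which need not belong to the model or be stationary. Both $|\cdot|$ and $\|\cdot\|$ denote the maximum norm of a vector, and $\|\cdot\|_1$ is the sum of the absolute values of its entries. Assume the following conditions.
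\begin{description}
\item[(C1)] There is a constant $\sigma>1$ such that $g$ and $f$ take values in $[\sigma^{-1},\sigma]$.
\item[(C2)] There are measurable functions $e_j:\cY\to[-1,1]$ and constants $\gamma_j\ge0$, with $\sum_j\gamma_j^t<\infty$ for every $t>0$, such that
\[
f(y\mid x;\theta)=\sum_{j\ge1}f_j(x;\theta)e_j(y)
\]
for some measurable functions satisfying $|f_j|\le\gamma_j$.
\end{description}
Condition (C1) is the strong mixing condition commonly used to analyse particle filters \citep{delmoral2004,cappe2005}. It implies $\sigma^{-1}\le\nu\le\sigma$. If $\cY$ is finite, (C2) follows from (C1) by taking the $e_j$ to be indicators of points. If $\cY$ is a torus or a cube, (C2) holds with the Fourier or Chebyshev basis when the derivatives of $f$ in $y$ of each order are uniformly bounded. Neither condition asks for any regularity in $x$ or $\theta$.

An algorithm is given the data, $\mu$, $\sigma$ and $(e_j,\gamma_j)_{j\ge1}$, and learns about the model only through \textit{calls}. A call is a draw from $\nu(\cdot;\theta)$, a draw from $g(\cdot\mid x;\theta)$, or an evaluation of $f(y\mid x;\theta)$, at arguments chosen by the algorithm. These are the operations used by the bootstrap particle filter. Let $\cost(y)$ be the expected number of calls on the dataset $y$.

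The lower bounds are proved for the \textit{binary class}. It consists of the models satisfying the conditions in force when $\cY=\{-1,1\}^{d+1}$, $\mu$ is uniform, the $e_j$ are the indicators of points with $\gamma_j=\sigma$, and $\sigma$ is a sufficiently large constant.

\subsection{A common linear space for the sub-likelihoods}\label{sec:space}

For finite $\cY$ there are $|\cY|^R$ windows of length $R$, so a general density on them has exponentially many free values. The following theorem shows that far fewer are needed here, even at an exponentially small error.

\begin{thm}\label{thm:space}
Fix $\sigma$ and $(e_j,\gamma_j)_{j\ge1}$, and let $B,\eta>0$. There is a constant $C$ such that, for every $R\ge1$, there is a linear space $V_R$ of bounded measurable functions on $\cY^R$ with
\[
\dim V_R\le Ce^{\eta R}
\]
and the following property. For every model satisfying (C1)--(C2) and every $\theta$, some $v\in V_R$ satisfies $\sup_{w\in\cY^R}|p_\theta(w)-v(w)|\le e^{-BR}$.
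\end{thm}

The space does not depend on the model, and $B$ can be large while $\eta$ is small. For a fixed finite number of latent states and finite $\cY$, the statement follows from the method of types \citep{csiszar1998}, since $p_\theta(w)$ is a polynomial in finitely many transition and emission probabilities. In general $p_\theta(w)$ is given by a product of operators, as in observable operator models \citep{jaeger2000}. By (C1) the transition operator is small outside a subspace of bounded dimension. The proof treats each excursion outside this subspace as a new symbol, and counts the types that contribute more than an exponentially small amount. Low-rank structure is also the basis of methods for learning hidden Markov models \citep{hsu2012,liu2025}. Those methods assume a finite rank and learn a basis that depends on the model. Having a fixed space is what allows us to control the bias below.

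\subsection{Estimating the full likelihood}\label{sec:lik}

Take $R$ to be a large multiple of $\log n$. The order-$R$ approximation of \citet{azzalini1983},
\begin{equation}\label{eq:cl}
cl(\theta)=\sum_{t=R}^n\log p_\theta(y_{t-R+1:t})-\sum_{t=R+1}^n\log p_\theta(y_{t-R+1:t-1}),
\end{equation}
is a difference of two composite log-likelihoods, and is polynomially close to $\ell(\theta)$. Let $q$ be a rough approximation of $p_\theta$, correct within a factor $n^{o(1)}$. Interpolation in $V_R$ and $V_{R-1}$ gives $D=n^{o(1)}$ \textit{anchor windows} $w_1,\dots,w_D$ and known functions $h=(h_1,\dots,h_D)$ with
\begin{equation}\label{eq:linear}
p_\theta(w)\approx q(w)\{1+a(\theta)^Th(w)\},\qquad a_i(\theta)=\frac{p_\theta(w_i)}{q(w_i)},\qquad\int h_iq=0.
\end{equation}
The anchors need not occur in the data. Substituting \eqref{eq:linear} in \eqref{eq:cl} gives $\ell(\theta)\approx\Phi\{a(\theta)\}$ for a known function $\Phi$ that depends on the data.

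The vector $a(\theta)$ can be estimated without bias by running a particle filter on each anchor. Ignoring factors $n^{o(1)}$, $M$ calls give an error $M^{-1/2}$ in $a(\theta)$, and therefore an error
\[
\|S\|_1M^{-1/2}+n/M,\qquad\text{where }S=\nabla\Phi\{a(\theta)\},
\]
in the log-likelihood. The entries of $S$ are composite scores for the linear family \eqref{eq:linear}. They can be of order $n$ for arbitrary data, which leads back to $M=n^2$. Under $P_\theta$ they are centred and of order $\sqrt n$, so that $M=n$ is enough. A pilot run estimates $S$ and sets $M$.

\begin{thm}\label{thm:lik}
Assume (C1)--(C2).
\begin{description}
\item[(a)] Let $A>0$ and $0<\eta\le1/2$. There is an algorithm with the following properties for all large $n$, uniformly over the models and $\theta$. For every dataset, the law of its output is within $n^{-A}$ in total variation of the law of a random variable $L^*$ satisfying
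\[
E(L^*)=L(\theta),\qquad L(\theta)/2\le L^*\le2L(\theta).
\]
For every law $Q$ of the data,
\[
E_Q\{\cost(Y)\}\le n^{1+\eta}\{1+\KL(Q\,\|\,P_\theta)\}.
\]
\item[(b)] In the binary class there is $c>0$ such that the following holds for all large $n$ and $0\le K\le n$. Suppose that, for every model and dataset, an algorithm returns $L(0)$ within a factor of two with probability at least $3/4$. Then $E_Q\{\cost(Y)\}\ge cn(1+K)$ for some model and some $Q$ with $\KL(Q\,\|\,P_0)\le K$.
\end{description}
\end{thm}

The estimator is accurate for every dataset, and only its cost depends on the fit of the model. The quadratic cost of the particle filter is of the optimal order when $K$ is proportional to $n$. When $K$ is bounded it is too large by a factor $n^{1-o(1)}$.

\begin{remark}
A pseudo-marginal chain that uses this estimator at most $n^{A-1}$ times can be coupled, except with probability $1/n$, with the exact pseudo-marginal chain that uses $L^*$. If the data come from the prior predictive distribution and $\theta$ from the posterior, then $Y$ has law $P_\theta$ given $\theta$. The expected cost of an evaluation at such a $\theta$ is therefore at most $n^{1+\eta}$, whether or not the model is identifiable.
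\end{remark}

\section{Adaptive sampling from the full posterior distribution}\label{sec:post}

\subsection{Motivation}

The posterior depends only on differences of $\ell$, mostly between points at distance about $n^{-1/2}$. If $a(\theta)$ is smooth, its increments over such distances can be interpolated from estimates at points with a wider spacing $b$. This reduces the noise by a factor $b\sqrt n$. With $s$ derivatives it also introduces a bias of order $n^{-1/2}b^{s-1}$. Both errors reach the log-likelihood through the composite scores $S$, whose size is about $\{n(1+K)\}^{1/2}$. Noise of constant size can be removed by a randomised acceptance step, whereas the bias must be below the target accuracy $\varepsilon$. This suggests taking $b^{s-1}=\varepsilon(1+K)^{-1/2}$, provided that $b\ge n^{-1/2}$, at a cost $n+(1+K)/b^2$.

\subsection{The cost of a posterior draw under misspecification}

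Let $\Theta=[-1,1]^d$, fix an integer $s\ge2$ and assume the following.
\begin{description}
\item[(C3)] The functions $\log\nu$, $\log g$ and $\log f$ are $s$ times continuously differentiable in $\theta\in[-2,2]^d$, and their partial derivatives of orders $1,\dots,s$ are bounded by $\sigma$ in absolute value.
\item[(C4)] The prior has a known density $\pi$ with respect to the uniform distribution on $\Theta$, and $\sigma^{-1}\le\pi\le\sigma$.
\end{description}
Fix $c_0>0$. A dataset is called \textit{regular} if there is $\htheta\in[-1/2,1/2]^d$ such that
\begin{equation}\label{eq:regular}
\ell(\theta)\le\ell(\htheta)-c_0n|\theta-\htheta|^2\qquad\text{for all }\theta\in\Theta.
\end{equation}
For example, suppose that $\ell/n$ and its first two derivatives converge uniformly in probability, and that the limit has a unique maximiser, which lies in $(-1/2,1/2)^d$ and has a nonsingular Hessian. Then for small $c_0$ the data are regular with probability tending to one. The algorithm is given $s$, but neither $\htheta$ nor a starting value.

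Let $\err(y)$ be the total variation distance between the law of the output of an algorithm and the full posterior distribution given $y$. Define
\[
\cC(x)=n+x\min\big\{n,(x/\varepsilon^2)^{1/(s-1)}\big\},\qquad K(Q)=\inf_{\theta\in\Theta}\KL(Q\,\|\,P_\theta).
\]

\begin{thm}\label{thm:post}
Assume (C1)--(C4).
\begin{description}
\item[(a)] Let $A>0$ and $0<\eta\le1/2$. There is an algorithm with the following properties for all large $n$ and $n^{-A}\le\varepsilon\le1$, uniformly over the models. For every regular dataset, $\err(y)\le\varepsilon$. For every law $Q$ of the data,
\[
Q\big[Y\text{ is regular and }\cost(Y)>n^\eta\,\cC\{1+K(Q)\}\big]\le n^{-\eta/(7d+70)}.
\]
\item[(b)] Consider the binary class with the uniform prior and a sufficiently small $c_0$. There are $c,\varepsilon_0>0$ such that the following holds for all large $n$, $0\le K\le n$ and $0<\varepsilon\le\varepsilon_0$. Suppose that an algorithm, which may depend on $K$, satisfies $E_Q\{\err(Y)1(Y\text{ is regular})\}\le\varepsilon$ for every model and every $Q$ with $K(Q)\le K$. Then for one such model and $Q$,
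\[
Q\big\{Y\text{ is regular and }\cost(Y)\ge c\,\cC(1+K)\big\}\ge1/2.
\]
\end{description}
\end{thm}

For a correct model, $\cC(1)\le2n$ for all $\varepsilon$ and $s$. Two derivatives therefore suffice for a polynomially small error at cost $n^{1+o(1)}$. For a fixed small $\varepsilon$ and $K\le n$, the cost is
\[
n+K^{s/(s-1)}
\]
up to the factor $n^{o(1)}$. Misspecification thus leaves the exponent unchanged until $K$ reaches $n^{1-1/s}$. A fixed positive divergence per observation gives $n^{s/(s-1)}$, which is quadratic when $s=2$. This last exponent agrees with the number of noisy function values needed to locate a maximum to precision $n^{-1/2}$ \citep{polyak1990}. Since the algorithm in (a) is not told $K$ and the one in (b) may be, adaptation to $K$ costs at most a factor $n^{o(1)}$.

\subsection{The sampling scheme}

Algorithm \ref{alg} outlines the sampler, and Supplement \ref{app:post} gives its tuning constants. Its last step uses the Poisson estimator of an exponential \citep[see][]{beskos2006}, in the form used by \citet{chen2026} for high-accuracy sampling with stochastic queries. The nonlinearity of $\Phi$ is handled by the standard device of putting independent estimates into its Taylor series \citep[see][]{chopin2024}.

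\begin{algorithm}[ht]
\caption{\textbf{Posterior sampling from anchor sub-likelihoods}}\label{alg}
\small
To estimate an increment $\ell(\theta)-\ell(\theta_c)$, first estimate the composite scores at the centre $\theta_c$. Use their size to choose a spacing $b$ and a number of particles. Then estimate the anchor sub-likelihoods at $s$ points on the line through $\theta_c$ and $\theta$, interpolate, and apply the Taylor estimator of $\Phi$.
\begin{enumerate}
\item Find a first centre by maximising a rough estimate of \eqref{eq:cl} over a coarse grid.
\item Move the centre to the grid point near it with the largest estimated increment, and halve the search radius. Repeat until the radius is $n^{-1/2}$.
\item Propose $\theta$ uniformly within $n^{-1/2}\log n$ of the centre. Accept or reject it using a Poisson number of independent estimates of its increment. Return the first accepted value.
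\end{enumerate}
\end{algorithm}

The theorems count calls. For finite-valued data the remaining computation is no more expensive. Count as one operation each real arithmetic operation, comparison, exponential, logarithm, uniform random draw and evaluation of $\pi$.

\begin{prop}\label{prop:time}
If $\cY$ is finite, the algorithms of Theorems \ref{thm:lik}(a) and \ref{thm:post}(a) can be implemented so that the same bounds hold when $\cost(y)$ counts operations as well as calls. This includes the construction of the anchors.
\end{prop}

\section{Discussion}

Under (C1)--(C2), the gap between the linear cost of composite likelihood methods and the quadratic cost of particle MCMC is explained, up to a factor $n^{o(1)}$, by misspecification. Stationarity allows simulations to be shared between time points, and Theorem \ref{thm:space} allows them to be shared between long windows. Sharing makes the Monte Carlo errors of the sub-likelihoods strongly dependent. They nevertheless cancel in the sum to the extent that the data look like a sample from the model.

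The results are asymptotic. The constants in Theorem \ref{thm:space} grow very quickly as $\eta$ decreases, and we do not claim that the algorithms in their present form beat the particle filter at practical sample sizes. A practical version might replace the universal space by a much smaller one fitted to the model at hand.

Condition (C1) excludes Gaussian autoregressive states, as in the stochastic volatility model, and untruncated Gaussian measurement noise. The proof of Theorem \ref{thm:space} needs only that $g$ and $\nu$ be square integrable, together with (C2). The two-sided bounds are used for the later steps, including the forgetting of the filter and the accuracy of the particle filters on the anchors. Whether the same costs hold for such unbounded models, or for spatial models, is left open.

\begin{thebibliography}{99}\small
\bibitem[Andrieu et~al.(2010)]{andrieu2010} Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \textit{J. R. Statist. Soc. B} 72, 269--342.
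\bibitem[Andrieu and Roberts(2009)]{andrieu2009} Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \textit{Ann. Statist.} 37, 697--725.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008} Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \textit{J. Comput. System Sci.} 74, 97--114.
\bibitem[Azzalini(1983)]{azzalini1983} Azzalini, A. (1983). Maximum likelihood estimation of order $m$ for stationary stochastic processes. \textit{Biometrika} 70, 381--387.
\bibitem[B\'erard et~al.(2014)]{berard2014} B\'erard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. \textit{Electron. J. Probab.} 19.
\bibitem[Beskos et~al.(2006)]{beskos2006} Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \textit{J. R. Statist. Soc. B} 68, 333--382.
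\bibitem[Capp\'e et~al.(2005)]{cappe2005} Capp\'e, O., Moulines, E. and Ryd\'en, T. (2005). \textit{Inference in Hidden Markov Models}. Springer.
\bibitem[Chen et~al.(2026)]{chen2026} Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\bibitem[Chopin et~al.(2024)]{chopin2024} Chopin, N., Crucinio, F. R. and Singh, S. S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv preprint.
\bibitem[Csisz\'ar(1998)]{csiszar1998} Csisz\'ar, I. (1998). The method of types. \textit{IEEE Trans. Inform. Theory} 44, 2505--2523.
\bibitem[Deligiannidis et~al.(2018)]{deligiannidis2018} Deligiannidis, G., Doucet, A. and Pitt, M. K. (2018). The correlated pseudomarginal method. \textit{J. R. Statist. Soc. B} 80, 839--870.
\bibitem[Del Moral(2004)]{delmoral2004} Del Moral, P. (2004). \textit{Feynman--Kac Formulae}. Springer.
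\bibitem[Doucet et~al.(2015)]{doucet2015} Doucet, A., Pitt, M. K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. \textit{Biometrika} 102, 295--313.
\bibitem[Hsu et~al.(2012)]{hsu2012} Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. \textit{J. Comput. System Sci.} 78, 1460--1480.
\bibitem[Ionides et~al.(2017)]{ionides2017} Ionides, E. L., Bret\'o, C., Park, J., Smith, R. A. and King, A. A. (2017). Monte Carlo profile confidence intervals for dynamic systems. \textit{J. R. Soc. Interface} 14, 20170126.
\bibitem[Jaeger(2000)]{jaeger2000} Jaeger, H. (2000). Observable operator models for discrete stochastic time series. \textit{Neural Comput.} 12, 1371--1398.
\bibitem[Lee et~al.(2019)]{lee2019} Lee, A., Tiberi, S. and Zanella, G. (2019). Unbiased approximations of products of expectations. \textit{Biometrika} 106, 708--715.
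\bibitem[Li et~al.(2024)]{li2024} Li, W., White, R. and Prangle, D. (2024). Optimal combination of composite likelihoods using approximate Bayesian computation with application to state-space models. arXiv:2404.02313.
\bibitem[Lindsay(1988)]{lindsay1988} Lindsay, B. G. (1988). Composite likelihood methods. \textit{Contemp. Math.} 80, 221--239.
\bibitem[Liu and Moitra(2025)]{liu2025} Liu, A. and Moitra, A. (2025). Model stealing for any low-rank language model. \textit{Proc. 57th ACM Symposium on Theory of Computing}.
\bibitem[Park(2023)]{park2023} Park, J. (2023). Scalable simulation-based inference for implicitly defined models using a metamodel for Monte Carlo log-likelihood estimator. arXiv:2311.09446.
\bibitem[Polyak and Tsybakov(1990)]{polyak1990} Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. \textit{Probl. Inf. Transm.} 26, 126--133.
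\bibitem[Ruli et~al.(2016)]{ruli2016} Ruli, E., Sartori, N. and Ventura, L. (2016). Approximate Bayesian computation with composite score functions. \textit{Stat. Comput.} 26, 679--692.
\bibitem[Varin et~al.(2011)]{varin2011} Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \textit{Statist. Sinica} 21, 5--42.
\bibitem[Yan et~al.(2026)]{yan2026} Yan, G., Beaumont, M. and Prangle, D. (2026). Neural composite likelihood estimation: simulation based inference for time series. arXiv:2609.21762.
\bibitem[Y{\i}ld{\i}r{\i}m et~al.(2018)]{yildirim2018} Y{\i}ld{\i}r{\i}m, S., Andrieu, C. and Doucet, A. (2018). Scalable Monte Carlo inference for state-space models. arXiv:1809.02527.
\end{thebibliography}

\newpage
\appendix
\part*{Supplement}

\section{Proof of Theorem \ref{thm:space}}\label{app:space}

Fix a model and $\theta$, and work in $L^2(\lambda)$. In this section $\|\cdot\|$ is the Hilbert space or operator norm. Let $(G\phi)(x)=\int g(x'\mid x)\phi(x')\lambda(dx')$ and $G_j\phi=G(f_j\phi)$. By (C2),
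\begin{equation}\label{eq:operators}
p_\theta(w)=\sum_{j_1,\dots,j_R}\langle\nu,G_{j_1}\cdots G_{j_R}1\rangle\prod_{t=1}^Re_{j_t}(w_t),
\end{equation}
where $w_t$ is the $t$th entry of $w$ and the sum converges absolutely. By (C1), $\|\nu\|\le\sigma$ and the Hilbert--Schmidt norm of $G$ is at most $\sigma$.

Let $k\ge1$ be an integer, chosen later. Let $P$ be the orthogonal projection onto the span of $\nu$, $1$ and the first $k$ left singular vectors of $G$. Its rank is at most $k+2$, and $\|(I-P)G\|\le\sigma k^{-1/2}$. For a nonempty string of indices $u=(j_1,\dots,j_m)$ define
\[
M_u=PG_{j_1}(I-P)G_{j_2}\cdots(I-P)G_{j_m}P .
\]
Choose $\Gamma\ge1$ so that $\beta_j=\gamma_j/\Gamma$ satisfies $\sum_j\beta_j^{1/2}\le1/2$, and put
\[
\omega(u)=k^{-(m-1)/2}\beta_{j_1}\cdots\beta_{j_m}.
\]
Then $\omega(u)\le1/4$ and $\|M_u\|\le(\sigma\Gamma)^m\omega(u)$.

Insert $I=P+(I-P)$ between consecutive operators in \eqref{eq:operators}. Since $P\nu=\nu$ and $P1=1$,
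\begin{equation}\label{eq:factor}
p_\theta(w)=\sum_U\langle\nu,M_{u_1}\cdots M_{u_l}1\rangle\,e_U(w).
\end{equation}
Here $U=(u_1,\dots,u_l)$ ranges over sequences of nonempty strings of total length $R$, and $e_U(w)=\prod_te_{j_t}(w_t)$ for their concatenation $(j_1,\dots,j_R)$. Let $\omega(U)=\prod_i\omega(u_i)$. A string of length $R$ can be cut in $2^{R-1}$ ways, so
\[
\sum_U\omega(U)^{1/2}\le2^{R-1}\Big(\sum_j\beta_j^{1/2}\Big)^R\le1.
\]
Put $B'=2B+2\log(\sigma^2\Gamma)$, which does not depend on $k$. The terms of \eqref{eq:factor} with $\omega(U)<e^{-B'R}$ contribute at most
\[
\sigma(\sigma\Gamma)^Re^{-B'R/2}\sum_U\omega(U)^{1/2}\le e^{-BR}
\]
in absolute value. Let $v$ be the sum of the other terms.

Write $\nu$, $1$ and the $M_u$ in an orthonormal basis of the range of $P$, padding with zeros to dimension $k+2$. Then $v$ is a sum of terms
\[
\nu_{i_0}M_{u_1}(i_0,i_1)\cdots M_{u_l}(i_{l-1},i_l)1_{i_l}\;e_U(w),
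\]
with labels $i_0,\dots,i_l\in\{1,\dots,k+2\}$. Define the \textit{type} $\tau$ of such a term to consist of $i_0$, $i_l$ and the multiset of triples $\{(u_m,i_{m-1},i_m):m\le l\}$. Both $\omega(U)$ and the scalar multiplying $e_U$ depend only on the type. Let $\varphi_\tau$ be the sum of $e_U$ over the finitely many labelled sequences of type $\tau$. This function does not depend on the model. Let $V_R$ be the span of the $\varphi_\tau$ over the types with $\omega\ge e^{-B'R}$. Then $v\in V_R$.

It remains to count these types, for which we use Rankin's trick. Put $t=\eta/B'$. Each retained type has $e^{\eta R}\omega^t\ge1$. Summing $\omega^t$ over all finite multisets of triples gives
\begin{equation}\label{eq:rankin}
\dim V_R\le e^{\eta R}(k+2)^2\prod_u\{1-\omega(u)^t\}^{-(k+2)^2}.
\end{equation}
By (C2) we can choose $k$ with $k^{t/2}\ge2\sum_j\beta_j^t$. Then
\[
\sum_u\omega(u)^t=\sum_{m\ge1}k^{-(m-1)t/2}\Big(\sum_j\beta_j^t\Big)^m<\infty .
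\]
Since also $\omega(u)^t\le4^{-t}<1$, the product in \eqref{eq:rankin} is finite. It does not depend on $R$ or on the model. \qed

\section{Set-up and lemmas for the upper bounds}\label{app:setup}

\subsection{Notations and set-up}

Given $A$ and $\eta$, put
\[
A'=A+10,\qquad R=\lceil\sigma^2(A'+4)\log n\rceil,\qquad N=n^{\eta/(7d+70)}.
\]
Positive constants $C$ and $c$ may change between occurrences. They depend only on $A$, $\eta$, $d$, $\sigma$, $(e_j,\gamma_j)$, $s$ and $c_0$. All statements are for $n$ larger than such a constant. In particular $N$ exceeds any fixed power of $\log n$, and $N\le n^{1/150}$.

\begin{lem}\label{lem:forget}
For all $\theta$ and $y$, $|\ell(\theta)-cl(\theta)|\le\sigma^2n^{-A'-3}$.
\end{lem}
\begin{proof}
This is the usual forgetting argument \citep{cappe2005}. Let $t>R$. Given $y_{t-R+1:t-1}$, the states $X_{t-R},\dots,X_t$ form a Markov chain. Each of its transition densities has the form $g(x'\mid x)\phi(x')/(G\phi)(x)$, and so is at least $\sigma^{-2}\phi(x')/\int\phi\,d\lambda$. Conditioning also on $y_{1:t-R}$ changes only the law of $X_{t-R}$. The two conditional laws of $X_t$ are therefore within $(1-\sigma^{-2})^R\le n^{-A'-4}$ in total variation. By (C1), the logarithms of the two predictive densities of $y_t$ differ by at most $\sigma^2n^{-A'-4}$. Sum over $t$.
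\end{proof}

\subsection{The reference density and the anchors}

By (C1), $\sigma^{-2}\le p_\theta(uv)/\{p_\theta(u)p_\theta(v)\}\le\sigma^2$ for adjacent windows $u$ and $v$. Indeed, the density of the first state in $v$ lies in $[\sigma^{-1},\sigma]$ with or without conditioning on $u$. Fix a constant integer $m_0$ with $(2\sigma^2)^{R/m_0}\le N^{1/2}$.

By (C2), the densities of $m_0$ consecutive observations, over all models and parameters, form a totally bounded set in the supremum norm. Fix a finite $\delta_0$-net $\cR$ inside this set, where $\delta_0=\sigma^{-m_0}/12$. Call $r\in\cR$ \textit{valid} at $\theta$ if $1/2\le r/p_\theta\le2$ on $\cY^{m_0}$.

\begin{lem}\label{lem:select}
For any $\theta$, a valid $r$ can be found with $C\log n$ calls, except with probability $n^{-A'}$.
\end{lem}
\begin{proof}
For each pair in $\cR$, fix a point at which their absolute difference is within $\delta_0$ of its supremum. Estimate $p_\theta$ at each such point $u$ by averaging $\prod_tf(u_t\mid X_t;\theta)$ over independent latent paths. By Hoeffding's inequality, $C\log n$ calls make all errors at most $\delta_0$ with the stated probability. Choose $r\in\cR$ within $2\delta_0$ of all the estimates. An element $r^*$ within $\delta_0$ of $p_\theta$ qualifies, so a choice exists. Then $\sup|r-r^*|\le5\delta_0$ and $|r-p_\theta|\le6\delta_0\le p_\theta/2$.
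\end{proof}

Given $r\in\cR$, cut a window $w$ of length $R$ or $R-1$ into consecutive pieces of length $m_0$ and a shorter remainder. Let $q(w)$ be the product of $r$ over the complete pieces. For each of the two lengths, $q$ is a probability density with values in $[\sigma^{-R},\sigma^R]$. If $r$ is valid at $\theta$, then $p_\theta/q$ and its reciprocal are at most $\sigma^{m_0}N^{1/2}$, and so
\begin{equation}\label{eq:ratio}
4/N\le p_\theta/q\le N .
\end{equation}

Apply Theorem \ref{thm:space} at both lengths with $B=1+\log\sigma$, and with an exponent small enough that the two dimensions sum to $D\le N^{1/4}$. For each length, take a basis $v_1,v_2,\dots$ of the space, and choose as many windows $w_i$ so that $|\det\{v_j(w_i)/q(w_i)\}|$ is at least half its supremum. This is the classical construction of an Auerbach basis, or barycentric spanner. By Cramer's rule there are functions $\chi_i$ with $|\chi_i|\le2$ such that $v/q=\sum_i\{v(w_i)/q(w_i)\}\chi_i$ for every $v$ in the space. Below we use only this identity and the weaker bound
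\begin{equation}\label{eq:chi}
\sum_i\sup|\chi_i|\le N/2 .
\end{equation}
Let $h_i=\chi_i-\int\chi_iq$ and $a_i(\theta)=p_\theta(w_i)/q(w_i)$. Stack these over the two lengths, setting $h_i=0$ on windows of the other length. Then $\|h(w)\|_1\le N$ and $\int h_iq=0$.

At either length, Theorem \ref{thm:space} and \eqref{eq:chi} give $|p_\theta/q-\sum_ia_i(\theta)\chi_i|\le CNe^{-R}$. Integrating against $q$ gives $|1-\sum_ia_i(\theta)\int\chi_iq|\le CNe^{-R}$. Hence, for every $\theta$ and $w$,
\begin{equation}\label{eq:interp}
|p_\theta(w)/q(w)-1-a(\theta)^Th(w)|\le n^{-A'-3}.
\end{equation}

Let $\Phi(a)$ be \eqref{eq:cl} with each $p_\theta(w)$ replaced by $q(w)\{1+a^Th(w)\}$. It is a signed sum of at most $2n$ logarithms. By Lemma \ref{lem:forget} and \eqref{eq:interp},
\begin{equation}\label{eq:Phi}
|\Phi\{a(\theta)\}-\ell(\theta)|\le n^{-A'}\qquad\text{whenever \eqref{eq:ratio} holds.}
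\end{equation}
Suppose that $r$ is valid at $\theta_c$, and write $a_c=a(\theta_c)$. If $\|a-a_c\|\le N^{-2}$, then $1+a^Th\ge1/N$. Differentiating the logarithms gives, for such $a$ and $j\ge1$,
\begin{equation}\label{eq:deriv}
|\nabla^j\Phi(a)[v_1,\dots,v_j]|\le2n\,(j-1)!\,N^{2j}\prod_{i=1}^j\|v_i\| .
\end{equation}

\subsection{Lemmas}

Define
\[
W_\theta(y)=\max_{r\text{ valid at }\theta}\frac{\|\nabla\Phi\{a(\theta)\}\|_1^2}{nN^7}.
\]
By \eqref{eq:deriv}, $W_\theta\le n$ for every dataset.

\begin{lem}\label{lem:score}
For every $\theta$, $E_{P_\theta}(e^{W_\theta})\le2|\cR|$.
\end{lem}
\begin{proof}
Fix a valid $r$ and let $S=\nabla\Phi\{a(\theta)\}$. By \eqref{eq:ratio} and \eqref{eq:interp}, $S_i$ is within $1$ of $\pm\sum_w\xi(w)$, where $\xi=h_iq/p_\theta$ and the sum is over the windows of one length in \eqref{eq:cl}. We have $|\xi|\le N^2$. By stationarity each term has mean $\int h_iq=0$ under $P_\theta$.

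Reveal $(X_t,Y_t)$ for $t=1,\dots,n$, and consider the Doob martingale of the sum. At time $t$, windows that end before $t$ do not contribute to its increment. The windows containing $t$ contribute at most $2RN^2$. For a window starting at $t+j$, the conditional law of its first state is within $(1-\sigma^{-1})^j$ of $\nu$ in total variation, so it contributes at most $4N^2(1-\sigma^{-1})^j$. The increments are therefore bounded by $CRN^2$.

The Azuma--Hoeffding inequality gives $P_\theta(|S_i|>x+1)\le2\exp\{-x^2/(CnR^2N^4)\}$. Since $N/R^2\to\infty$, it follows that $E\exp\{S_i^2/(nN^5)\}\le2$. Now $\|S\|_1^2/(nN^7)\le D^{-1}\sum_iS_i^2/(nN^5)$. Apply Jensen's inequality and sum over $r$.
\end{proof}

\begin{lem}\label{lem:pf}
Let $w$ have length at most $R$ and let $n^{-2}\le\delta\le1$. With at most $N\delta^{-2}$ calls one can generate a random variable $Z$ that equals, except with probability $n^{-A'}$, a random variable $Z^*$ satisfying $E(Z^*)=p_\theta(w)$ and $|Z^*/p_\theta(w)-1|\le\delta$.
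\end{lem}
\begin{proof}
Let $w$ have length $m$, and run the bootstrap particle filter with $N_p$ particles and multinomial resampling. Given the past, the particles at time $t$ are independent draws from a law $\zeta_t$, where $\zeta_1=\nu$. Denote their empirical measure by $\widehat\zeta_t$, and let $F_t(x)$ be the measurement density of the $t$th entry of $w$. The estimator is $Z=\prod_t\widehat\zeta_t(F_t)$.

Put $H_m=F_m$ and $H_t=F_t\,GH_{t+1}$. Then $\zeta_1(H_1)=p_\theta(w)$ and $\zeta_{t+1}(H_{t+1})=\widehat\zeta_t(H_t)/\widehat\zeta_t(F_t)$. This gives the standard identity \citep{delmoral2004}
\[
\frac{Z}{p_\theta(w)}=\prod_{t=1}^m\frac{\widehat\zeta_t(H_t)}{\zeta_t(H_t)} .
\]
By (C1), $\sup H_t\le\sigma^4\inf H_t$. So, given the past, each factor is an average of $N_p$ independent variables in $[0,\sigma^4]$ with mean one. Hence $Z$ is unbiased. Take $N_p=\lceil CR^3\delta^{-2}\rceil$, which needs at most $2RN_p\le N\delta^{-2}$ calls. By Hoeffding's inequality, all factors are within $\delta/(4R)$ of one outside an event $\mathcal E_0$ of probability at most $\sigma^{-2R}n^{-A'-3}$. Outside $\mathcal E_0$ we have $|Z/p_\theta(w)-1|\le\delta/2$, and always $0\le Z/p_\theta(w)\le\sigma^{2R}$.

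Let $\mathcal E$ be the union of $\mathcal E_0$ and an independent event of probability $n^{-A'}/2$. Set $Z^*=Z$ outside $\mathcal E$ and $Z^*=E(Z\mid\mathcal E)$ on $\mathcal E$. Then $Z^*$ is unbiased, and its relative error on $\mathcal E$ is at most $\delta/2+2n^{-3}\le\delta$.
\end{proof}

Each algorithm below stops with an arbitrary output if a step is undefined or if it would exceed $n^3$ calls. We analyse its \textit{ideal run}, in which every $Z$ is replaced by $Z^*$ and every invalid choice in Lemma \ref{lem:select} is replaced by a valid one. The cost bounds below show that the ideal run does not reach the cap. The two runs can therefore be coupled to agree except with probability $n^{3-A'}$, and their expected costs differ by at most one.

Suppose that \eqref{eq:ratio} holds at $\theta$. In the ideal run, applying Lemma \ref{lem:pf} to each anchor with relative error $\delta/N$ gives an unbiased estimate of $a(\theta)$ whose error never exceeds $\delta$. We call it a \textit{$\delta$-estimate}. It uses at most $N^4\delta^{-2}$ calls. All values used below satisfy $\delta/N\ge n^{-2}$.

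Fix a constant integer $J$ with $2n(2/N)^{J+1}\le n^{-A'}$. For a base point $\ha$, define
\[
T(Z_{1:J})=\Phi(\ha)+\sum_{j=1}^J\frac1{j!}\nabla^j\Phi(\ha)[Z_1-\ha,\dots,Z_j-\ha].
\]

\begin{lem}\label{lem:taylor}
Let $r$ be valid at $\theta_c$, and let $\ha$ and $a'$ be fixed vectors within $\varrho\le N^{-3}$ of $a_c$. Let $Z_1,\dots,Z_J$ be independent with mean $a'$ and $\|Z_j-a'\|\le\delta\le\varrho$. Then
\[
|E(T)-\Phi(a')|\le n^{-A'},\qquad|T-E(T)-\nabla\Phi(\ha)^T(Z_1-a')|\le12nN^4\varrho\delta .
\]
\end{lem}
\begin{proof}
By independence, $E(T)$ is the Taylor polynomial of $\Phi$ about $\ha$, evaluated at $a'$. By \eqref{eq:deriv} its remainder is at most $2n(2N^2\varrho)^{J+1}\le n^{-A'}$. In the term of order $j\ge2$, replace the $Z_i$ by $a'$ one at a time. All arguments have norm at most $3\varrho$, so the term changes by at most $2nN^2\delta(3N^2\varrho)^{j-1}$. Sum over $j\ge2$.
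\end{proof}

We also use the Donsker--Varadhan inequality: for probability measures $Q$ and $P$ and bounded measurable $W$,
\begin{equation}\label{eq:dv}
E_Q(W)\le\KL(Q\,\|\,P)+\log E_P(e^W).
\end{equation}

\section{Proof of Theorem \ref{thm:lik}(a)}

Consider the ideal run with $\theta_c=\theta$. Choose a valid $r$. Put $\varrho=n^{-1/2}N^{-3}$, and let $\ha$ be a $\varrho$-estimate of $a_c$. Compute
\[
z=1+n^{-1/2}\|\nabla\Phi(\ha)\|_1,\qquad\delta=\varrho/z,
\]
and form $T$ from $J$ new independent $\delta$-estimates of $a_c$. Apply Lemma \ref{lem:taylor} conditionally on $r$ and $\ha$, and use \eqref{eq:Phi}. This gives
\[
|E(T)-\ell(\theta)|\le2n^{-A'},\qquad|T-\ell(\theta)|\le N^{-3}+12N^{-2}+2n^{-A'}\le0.1 .
\]

Let $m=\lceil\log n\rceil$, and repeat the whole construction independently to obtain $T_0,\dots,T_m$. The output is
\[
\widehat L=e^{T_0}\sum_{j=0}^m\frac1{j!}\prod_{i=1}^j(T_i-T_0).
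\]
Since $|T_i-T_0|\le0.2$, the ratio $\widehat L/L(\theta)$ lies between $e^{-0.1}(2-e^{0.2})>0.7$ and $e^{0.3}<1.4$. Given $T_0$, the mean of the sum is the Taylor polynomial of degree $m$ of $\exp\{E(T)-T_0\}$. As $m!$ exceeds every power of $n$, we have $|E(\widehat L)/L(\theta)-1|\le Cn^{-A'}$. Replacing $\widehat L$ by one of $L(\theta)/2$ and $2L(\theta)$, with a suitable probability at most $Cn^{-A'}$, gives an exactly unbiased $L^*$. The real output differs from $L^*$ with probability at most $n^{3-A'}+Cn^{-A'}\le n^{-A}$.

By \eqref{eq:deriv}, $\|\nabla\Phi(\ha)-\nabla\Phi(a_c)\|_1\le2nN^4\varrho=2N\sqrt n$. Hence $z^2\le CN^7(1+W_\theta)$. One copy of $T$ uses at most $CN^4\delta^{-2}=CnN^{10}z^2$ calls, so the ideal run uses at most $nN^{18}(1+W_\theta)$. By Lemma \ref{lem:score} and \eqref{eq:dv}, $E_Q(W_\theta)\le\KL(Q\,\|\,P_\theta)+C$. The expected cost is therefore at most $nN^{19}\{1+\KL(Q\,\|\,P_\theta)\}$. \qed

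\section{Proof of Theorem \ref{thm:post}(a)}\label{app:post}

\subsection{Preliminary bounds}

A sub-likelihood of length at most $R$ is an integral of a product of at most $2R+1$ densities. By (C3), its partial derivatives of order $j\le s$ are bounded by $CR^jp_\theta(w)$. This has two consequences.

First, let $r$ be valid at $\theta_c\in\Theta$. For $|\theta-\theta_c|\le1/R$, the ratio $p_\theta/p_{\theta_c}$ is bounded above and below by constants. So \eqref{eq:ratio} and \eqref{eq:Phi} hold throughout this neighbourhood. In it, the derivatives of $a(\theta)$ of orders $1,\dots,s$ along any direction of unit maximum norm are bounded by $N^2$.

Second, the second derivatives of $cl$ are bounded by $CnR^2$. Let the data be regular and $|\theta-\htheta|\le1/2$. Apply this bound to the second difference of $cl$ at $\theta$, $\htheta$ and $2\htheta-\theta$. Lemma \ref{lem:forget} and $\ell(2\htheta-\theta)\le\ell(\htheta)$ then give
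\begin{equation}\label{eq:upperquad}
\ell(\htheta)-\ell(\theta)\le CnR^2|\theta-\htheta|^2+n^{-A'} .
\end{equation}

The centres chosen by the algorithm depend on the data, so we need a uniform version of Lemma \ref{lem:score}. All centres will lie in $\cG=\Theta\cap n^{-1}\mathbb Z^d$. Define
\[
W(y)=\max_{\theta\in\cG}\Big\{W_\theta(y)+\ell(\theta)-\sup_\Theta\ell\Big\}_+\le n .
\]
For any $\theta_0\in\Theta$, a change of measure gives
\[
E_{P_{\theta_0}}(e^W)\le1+\sum_{\theta\in\cG}E_{P_{\theta_0}}\{e^{W_\theta+\ell(\theta)-\ell(\theta_0)}\}=1+\sum_{\theta\in\cG}E_{P_\theta}(e^{W_\theta})\le Cn^d .
\]
By \eqref{eq:dv}, $E_Q(W)\le K(Q)+C\log n$. By Markov's inequality,
\begin{equation}\label{eq:W}
Q\big[1+W>N^2\{1+K(Q)\}\big]\le1/N .
\end{equation}
Note also that $\cC$ is increasing and $\cC(tx)\le t^2\cC(x)$ for $t\ge1$.

\subsection{Estimating increments}

\begin{lem}\label{lem:incr}
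Let the data be regular, $n^{-1/2}\le\rho\le N^{-6}$, $\theta_c\in\cG$ and $|\theta_c-\htheta|\le\rho$. For any $\theta$ with $|\theta-\theta_c|\le\rho$, the ideal run can generate $\Delta$ such that
\[
|\Delta-\ell(\theta)+\ell(\theta_c)|\le n\rho^2/N,\qquad|E(\Delta)-\ell(\theta)+\ell(\theta_c)|\le\varepsilon n\rho^2/N,
\]
using at most $N^{61}\cC(1+W)$ calls.
\end{lem}
\begin{proof}
Let $x=|\theta-\theta_c|$. We may assume $x>0$. Choose $r$ valid at $\theta_c$ and an $n^{-1/2}$-estimate $\ha$ of $a_c$, and condition on both. Set
\[
z=1+\frac{\|\nabla\Phi(\ha)\|_1}{n\rho},\qquad b=N^{-11}(\varepsilon/z)^{1/(s-1)},\qquad\delta^{-1}=N^8\big\{\sqrt n+z\min(\sqrt n,b^{-1})\big\}.
\]
Let $b'=\max(b,x)$ and $\theta^{(j)}=\theta_c+jb'(\theta-\theta_c)/x$ for $j=0,\dots,s-1$. These points are within $1/R$ of $\theta_c$. Let $\kappa_j$ be the Lagrange basis polynomials for the nodes $0,\dots,s-1$, evaluated at $x/b'\in(0,1]$. Then
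\begin{equation}\label{eq:lagrange}
\sum_j|\kappa_j-1(j=0)|\le Cx/b'\le C\min(1,\rho/b).
\end{equation}
Put $\bar a=\sum_j\kappa_ja(\theta^{(j)})$. If $b'=x$, then $\bar a=a(\theta)$. Otherwise the remainder formula for polynomial interpolation applies with spacing $b$. In both cases $\|\bar a-a(\theta)\|\le N^2\rho b^{s-1}$. So $\ha$, $a(\theta)$ and $\bar a$ all lie within $\varrho=2N^2\rho\le N^{-3}$ of $a_c$. On this ball, \eqref{eq:deriv} gives $\|\nabla\Phi\|_1\le zn\rho+4nN^4\varrho\le9N^6zn\rho$. Therefore
\begin{equation}\label{eq:bias}
|\Phi(\bar a)-\Phi\{a(\theta)\}|\le9N^8zn\rho^2b^{s-1}\le9\varepsilon n\rho^2N^{-3}.
\end{equation}

For $i=1,\dots,J$ and each $j$, generate independent $\delta$-estimates $Z_{ij}$ of $a(\theta^{(j)})$. Put $Z_i=Z_{i0}$, $Z_i'=\sum_j\kappa_jZ_{ij}$ and
\[
\Delta=T(Z'_{1:J})-T(Z_{1:J}).
\]
The $Z'_i$ are independent, with mean $\bar a$ and error at most $C\delta\le\varrho$. By Lemma \ref{lem:taylor}, \eqref{eq:Phi} and \eqref{eq:bias}, the conditional bias of $\Delta$ is at most $9\varepsilon n\rho^2N^{-3}+4n^{-A'}\le\varepsilon n\rho^2N^{-2}$. By \eqref{eq:lagrange}, the error of $Z_1'-Z_1$ is at most $C\delta\min(1,\rho/b)$. Lemma \ref{lem:taylor} and $\rho^{-1}\le\sqrt n$ then show that $\Delta$ differs from its conditional mean by at most
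\[
Czn\rho\,\delta\min(1,\rho/b)+CnN^4\varrho\delta\le Cn\rho^2\delta\big\{z\min(\sqrt n,b^{-1})+N^6\sqrt n\big\}\le Cn\rho^2N^{-2}.
\]
This proves both error bounds.

The number of calls is at most $CN^4\delta^{-2}\le N^{43}\cC(z^2)$. By \eqref{eq:upperquad} and the definition of $W$, we have $W_{\theta_c}\le W+Nn\rho^2$. By \eqref{eq:deriv}, $z\le\|\nabla\Phi(a_c)\|_1/(n\rho)+3N^4$. Hence
\[
z^2\le2N^7W_{\theta_c}/(n\rho^2)+18N^8\le N^9(1+W),
\]
and the cost bound follows.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg}}

Fix a regular dataset and consider the ideal run. Call $\ell(\htheta)-\ell(\theta)$ the \textit{deficit} of $\theta$.

\textit{Step 1.} Take an $N^{-7}$-net of $\Theta$ consisting of at most $CN^{7d}$ points of $\cG$. At each of them, estimate every sub-likelihood in \eqref{eq:cl} by Lemma \ref{lem:pf} with $\delta=N^{-13}$. This estimates $\ell$ to within $CnN^{-13}$, and uses at most $nN^{7d+28}$ calls in total. Let $\theta_c$ maximise the estimate. By \eqref{eq:upperquad} its deficit is at most $CnN^{-13}$. By \eqref{eq:regular}, $|\theta_c-\htheta|\le N^{-6}$.

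\textit{Step 2.} Start with $\rho=N^{-6}$. Given $|\theta_c-\htheta|\le\rho$, take a $(\rho/N)$-net of the cube $\{|\theta-\theta_c|\le\rho\}$ consisting of at most $CN^d$ points of $\cG$. Apply Lemma \ref{lem:incr} at each of them, and move the centre to the point with the largest $\Delta$. By \eqref{eq:upperquad}, the deficit of the new centre is at most
\[
2n\rho^2/N+CnR^2\rho^2/N^2+n^{-A'}\le3n\rho^2/N .
\]
By \eqref{eq:regular} it is within $\rho/2$ of $\htheta$. Replace $\rho$ by $\max(\rho/2,n^{-1/2})$, and stop after completing one iteration with $\rho=n^{-1/2}$. After at most $C\log n$ iterations, $\theta_c$ has deficit at most $1$ and $|\theta_c-\htheta|\le n^{-1/2}$.

\textit{Step 3.} Let $\rho=n^{-1/2}\log n$ and $\mathcal B=\{|\theta-\theta_c|\le\rho\}$. By \eqref{eq:upperquad}, the deficit is at most $C$ on the cube $\mathcal B_0\subset\mathcal B$ of radius $1/(R\sqrt n)$ about $\htheta$. By \eqref{eq:regular}, it is at least $c_0(\log n-1)^2$ outside $\mathcal B$. With (C4), the posterior probability outside $\mathcal B$ is therefore at most $n^{-A'}$.

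Draw $\theta$ uniformly from $\mathcal B$, and draw a Poisson variable $m$ with mean $N$. Generate $\Delta_1,\dots,\Delta_m$ by independent applications of Lemma \ref{lem:incr}, each with its own $r$ and $\ha$. By that lemma and \eqref{eq:upperquad}, all of them lie in $[2-N,2]$. Accept $\theta$ with probability
\[
\frac{\pi(\theta)}{\sigma}\prod_{i=1}^m\Big(1-\frac{2-\Delta_i}{N}\Big).
\]
Given $\theta$ and the centre, the acceptance probability is $\sigma^{-1}\pi(\theta)\exp\{E(\Delta_1\mid\theta)-2\}$. Here $E(\Delta_1\mid\theta)$ is within $\varepsilon(\log n)^2/N\le\varepsilon/10$ of $\ell(\theta)-\ell(\theta_c)$. The density of an accepted value is thus within a factor $e^{\varepsilon/5}$ of the posterior density conditioned on $\mathcal B$. Their total variation distance is at most $\varepsilon/5$.

Proposals in $\mathcal B_0$ alone give an acceptance probability of at least $c(R\log n)^{-d}$. Allow at most $N$ proposals, and stop with an arbitrary output if none is accepted or if some $m$ exceeds $2N$. These events have probability at most $n^{-A'}$. Including the coupling with the real run,
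\[
\err(y)\le\varepsilon/5+2n^{-A'}+n^{3-A'}\le\varepsilon .
\]

Steps 2 and 3 apply Lemma \ref{lem:incr} at most $CN^d\log n+2N^2$ times. Hence $\cost(y)\le N^{7d+64}\cC(1+W)$. Outside the event in \eqref{eq:W}, this is at most $N^{7d+68}\cC\{1+K(Q)\}$. Since $N^{7d+70}=n^\eta$, the theorem follows. \qed

\section{Proofs of the lower bounds}

\subsection{The models}

Let the latent space and $\cY$ both be $\{-1,1\}^{d+1}$, with uniform reference measures and coordinates numbered $0,\dots,d$. For a function $\psi$ with $|\psi|\le1/4$, define the model $\mathcal M_\psi$ as follows. The $X_t$ are independent and have independent coordinates. Coordinate $i\ge1$ has mean $2\tanh(\theta_i/8)$, and coordinate $0$ has mean $2\tanh\psi(\theta_1)$. To obtain $Y_t$, change the sign of each coordinate of $X_t$ independently with probability $1/4$. This halves the means. With $U_i$ the sum over $t$ of coordinate $i$ of $Y_t$,
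\begin{equation}\label{eq:example}
\ell(\theta)=\sum_{i=1}^d\{\theta_iU_i/8-n\log\cosh(\theta_i/8)\}+\psi(\theta_1)U_0-n\log\cosh\psi(\theta_1).
\end{equation}
For large $\sigma$, (C1)--(C2) hold, and (C3) holds if the first $s$ derivatives of $\psi$ are bounded by one. The base model is $\mathcal M_0$, in which $\psi=0$.

Under $Q$, let all coordinates of all observations be independent, with mean $m=(K/n)^{1/2}/2$ for coordinate $0$ and mean zero for the others. The divergence of $Q$ from the uniform distribution on $\cY^n$ is at most $nm^2\le K$. This uniform distribution is $P_0$ whenever $\psi(0)=0$. There are constants $C_1$ and $c_1$, not depending on $K$, such that the event
\[
\mathcal E=\Big\{\max_{i\ge1}|U_i|\le C_1\sqrt n,\quad|U_0|\ge c_1\sqrt{n(1+K)}\Big\}
\]
has $Q(\mathcal E)\ge0.9$ for large $n$. For $i\ge1$ this follows from Chebyshev's inequality. For $U_0$ it follows from Chebyshev's inequality when $K$ exceeds a large constant, and from the Berry--Esseen theorem otherwise.

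We use Le Cam's two-point method. Suppose that another model has the same $f$, and that its latent coordinates are independent with means within $Cu$ of those of $\mathcal M_0$ for all $\theta$, and at most $1/2$ in absolute value. The answers to any one call then have Kullback--Leibler divergence at most $Cu^2$. Fix a dataset $y$, and let $\mathrm{TV}$ be the total variation distance between the laws of the output under the two models. The chain rule for adaptively chosen calls and Pinsker's inequality give
\begin{equation}\label{eq:twopoint}
\mathrm{TV}^2\le Cu^2\cost_0(y),
\end{equation}
where $\cost_0$ is the cost under $\mathcal M_0$.

\subsection{Proof of Theorem \ref{thm:lik}(b)}

Fix $y\in\mathcal E$. Let $\psi$ be constant, with absolute value $u=3c_1^{-1}\{n(1+K)\}^{-1/2}$ and sign opposite to that of $U_0$. By \eqref{eq:example}, the values of $\ell(0)$ under $\mathcal M_0$ and $\mathcal M_\psi$ differ by at least $3$. The two sets of acceptable outputs are disjoint, so $\mathrm{TV}\ge1/2$. By \eqref{eq:twopoint}, $\cost_0(y)\ge cn(1+K)$. Integrate over $\mathcal E$. \qed

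\subsection{Proof of Theorem \ref{thm:post}(b)}

We use two alternatives to $\mathcal M_0$. The first is $\mathcal M_\psi$ with
\[
\psi(x)=\alpha b\tanh(x/b),\qquad b=\max\big\{n^{-1/2},(\alpha/c_2)^{1/(s-1)}\big\},
\]
where $c_2$ is a small constant and $0<\alpha\le c_2$ is chosen below. Then $b\le1$, $|\psi|\le\alpha b$, and the first $s$ derivatives of $\psi$ are bounded by $Cc_2$. The second, $\mathcal M'$, is $\mathcal M_0$ with $\theta_1$ replaced by $\theta_1-n^{-1/2}$. All three models contain the uniform distribution, so $K(Q)\le K$ for each.

Let $y\in\mathcal E$. For small $c_2$, each of the three log-likelihoods has Hessian at most $-cnI$ on $\Theta$, with $c$ not depending on $c_2$. Its gradient at zero is at most $C\sqrt n+c_2n$. Taking $c_2$ small puts the maximiser in $[-1/2,1/2]^d$. So $y$ is regular for all three models if $c_0$ is small.

Next we separate the posteriors. Under $\mathcal M_0$, by \eqref{eq:example} and $|U_1|\le C_1\sqrt n$, the posterior density of $\theta_1$ is at least $c\sqrt n$ on $[-2n^{-1/2},2n^{-1/2}]$. Let $\Lambda(x)$ be the ratio of the posterior density of $\theta_1$ under an alternative to this density. Since $|\log v|\le2|v-1|$ when $|v-1|\le1/2$,
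\begin{equation}\label{eq:reflect}
|\Lambda(x)-1|+|\Lambda(-x)-1|\ge\tfrac12\min\{1,|\log\Lambda(x)-\log\Lambda(-x)|\}.
\end{equation}
Consider $n^{-1/2}\le x\le2n^{-1/2}$. For $\mathcal M_\psi$, the difference of logarithms equals $2\psi(x)U_0$. As $b\ge n^{-1/2}$, we have $\psi(x)\ge\alpha n^{-1/2}\tanh1$. Integrating \eqref{eq:reflect} shows that the two posteriors are at total variation distance at least $c_3\min\{1,\alpha\sqrt{1+K}\}$ for a constant $c_3>0$. For $\mathcal M'$, the derivative of $\log\Lambda$ is
\[
\frac n8\big[\tanh(x/8)-\tanh\{(x-n^{-1/2})/8\}\big]\ge c\sqrt n\qquad(|x|\le1),
\]
and the same argument gives a distance of at least a constant $c_4>0$.

Choose $\alpha=22\varepsilon/(c_3\sqrt{1+K})$. Take $\varepsilon_0$ small enough that $22\varepsilon_0\le\min(c_3,c_2c_3,c_4)$. Then $\alpha\le c_2$, and the posteriors under $\mathcal M_0$ and $\mathcal M_\psi$ are at distance at least $22\varepsilon$.

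By Markov's inequality, with $Q$-probability at least $0.9-0.3>1/2$, the dataset lies in $\mathcal E$ and $\err(y)\le10\varepsilon$ for all three models. For such a dataset, the laws of the output under $\mathcal M_0$ and $\mathcal M_\psi$ are at distance at least $2\varepsilon$. By \eqref{eq:twopoint} with $u=\alpha b$,
\[
\cost_0(y)\ge\frac{c\varepsilon^2}{\alpha^2b^2}\ge c(1+K)\min\big[n,\{(1+K)/\varepsilon^2\}^{1/(s-1)}\big].
\]
The laws of the output under $\mathcal M_0$ and $\mathcal M'$ are at distance at least $c_4-20\varepsilon\ge c_4/11$. By \eqref{eq:twopoint} with $u=n^{-1/2}$, $\cost_0(y)\ge cn$. The average of the two bounds gives the result. \qed

\section{Proof of Proposition \ref{prop:time}}

Take the $e_j$ to be indicators, so that indices are identified with points of $\cY$. We treat windows of length $R$, and the argument for $R-1$ is the same. Say that a function of $w=(y_1,\dots,y_R)$ has \textit{width} $Z$ if it is given in the form $x^TH_1(y_1)\cdots H_R(y_R)x'$, with matrices of size at most $Z$. Widths multiply under products, by taking Kronecker products of the matrices. A value of such a function, or its sum over all completions of a prefix, takes $CRZ^2$ operations to compute. The functions $q$ and $1/q$ have constant width.

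Let $\eta'$ be the exponent used in Theorem \ref{thm:space}. Every $v\in V_R$ has width $Z\le Ce^{\eta'R}$. To see this, read $w$ from left to right while building a labelled sequence of strings as in Supplement \ref{app:space}. Keep as the state the first label, the current label, the multiset of completed triples and the unfinished string. On reading a symbol, append it to the unfinished string, and either leave the string open or close it with a new label. The weight $\omega$, including the unfinished string, can only decrease. So states of weight below $e^{-B'R}$ can be discarded. The number of remaining states is at most the bound \eqref{eq:rankin} multiplied by $1+\sum_u\omega(u)^t$. The function $\varphi_\tau$ counts the paths that end in the state corresponding to $\tau$, so all $v\in V_R$ use the same matrices and differ only in the final vector.

The Gram matrix of the $\varphi_\tau$ can now be computed, and a basis selected from among them. We can also maximise $|v/q|$ approximately for $v\in V_R$. Choose a constant integer $m$ with $|\cY|^{R/(2m)}\le N^{1/2}$. The function $(v/q)^{2m}$ has width $(CZ)^{2m}$. Choose the symbols of $w$ one at a time, each maximising the sum of this function over the completions. The resulting window satisfies $(v/q)^{2m}(w)\ge|\cY|^{-R}\max(v/q)^{2m}$. So it attains the maximum of $|v/q|$ within a factor $N^{1/2}$.

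Use this in the exchange algorithm of \citet{awerbuch2008}. As a function of any one anchor, the determinant defining the anchors has the form $v/q$ with $v\in V_R$. Start from the identity matrix and replace its rows one at a time by rows $\{v_j(w)/q(w)\}_j$, keeping the determinant nonzero. Then exchange an anchor whenever approximate maximisation finds a replacement that doubles the absolute determinant. The $\varphi_\tau$ are integer-valued and bounded by $C^R$, and $\sigma^{-R}\le q\le\sigma^R$. So the absolute value of every nonzero determinant lies between $C^{-RD}$ and $D!\,C^{RD}$, and there are at most $CD(R+\log D)$ exchanges. At termination $|\chi_i|\le2N^{1/2}$, which gives \eqref{eq:chi} because $D\le N^{1/4}$.

All of this, together with the integrals $\int\chi_iq$ and the evaluation of $h$ at one window, takes a number of operations polynomial in $R$ and $Z^{m}$. As $m$ does not depend on $\eta'$, this number is at most $N$ when $\eta'$ is small enough. An evaluation of $\nabla\Phi$ or $T$ is a sum over at most $2n$ windows, and so takes at most $CnN$ operations. The particle filters, including resampling, take at most $C\log n$ operations per call. The operation count therefore exceeds the bounds obtained above for the number of calls by at most a factor $N$. The exponents of $N$ in those bounds were $19$ and $7d+68$, so the stated bounds still hold. \qed

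\end{document}
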